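# Stabilizing Nesterov's Dynamics with Polynomial Overshoot in Strongly Monotone Quadratic Games: The Worst-Case Learning-Rate Ratio Is exp(N^{1/2+o(1)})

Claude

*Autonomous unpublished manuscript*

## Introduction

Nesterov's accelerated gradient dynamics (NAGD) [1] are fragile as a method for seeking Nash equilibria. Paek [2, 3] showed that in a quadratic game they are unstable if the pseudo-gradient matrix $\mathcal G$ has an eigenvalue outside $[0,\infty)$. If there is no such eigenvalue and $\mathcal G$ is diagonalizable, they converge. Ochoa, Abdelgalil and Poveda [4] found instability under arbitrarily small non-potential terms and removed it by restarting. This paper asks how far the convergence result extends if the dynamics are kept, but each player receives its own constant learning rate. This replaces $\mathcal G$ by $D\mathcal G$, where $D$ is a positive diagonal matrix.

A theorem of Fisher and Fuller [5] (see also [6]) gives a qualitative answer. If the leading principal minors of $\mathcal G$ are positive, then some $D\mathcal G$ has distinct positive eigenvalues. The classical construction makes each player much slower than the previous one. With a fixed factor between consecutive players, the *spread* $W=\log(d_{\max}/d_{\min})$ is of order $N$. We know of no earlier determination of the spread that is needed.

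We determine it up to logarithmic factors, when the *overshoot* $\Gamma$ (the worst amplification of an initial error, starting from rest) is at most polynomial in $N$. Consider $N$ players with scalar actions and $\|\mathcal G-I\|\le\varepsilon<1$. Every strongly monotone quadratic game has this form after rescaling.

- Every such game admits learning rates with $W\le C(1+\varepsilon\sqrt N\log N)$ for which NAGD converges at rate $t^{-3/2}$ and $\Gamma\le C$. The constant $C$ depends only on an upper bound $\varepsilon_0<1$ for $\varepsilon$.
- For $\varepsilon\le1/2$, there is such a game in which **every** choice of learning rates satisfies $(1+W)^2\log(N\Gamma)\ge c\,\varepsilon^2N$, with an absolute constant $c>0$.

The obstruction comes from the momentum. In all these games, gradient play $\dot x=-\mathcal Gx$ contracts at rate $1-\varepsilon$ with equal learning rates.

## Notations and Preliminaries

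Throughout, $N\ge2$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Define

$$\mathcal C_N(\varepsilon)\triangleq\{\mathcal G\in\mathbb R^{N\times N}:\|\mathcal G-I\|\le\varepsilon\},\qquad \Sigma_\eta\triangleq\{z\in\mathbb C\setminus\{0\}:|\arg z|\le\eta\}.$$

### Strongly Monotone Quadratic Games

Any matrix $\mathcal G$ is the pseudo-gradient matrix of the game in which player $i$ has cost

$$\tfrac12\mathcal G_{ii}x_i^2+x_i\sum_{j\ne i}\mathcal G_{ij}x_j.$$

If $\mathcal G\in\mathcal C_N(\varepsilon)$ with $\varepsilon<1$, then $x^\top\mathcal Gx\ge(1-\varepsilon)\|x\|^2$, and $0$ is the unique Nash equilibrium. Conversely, if $x^\top\mathcal Gx\ge m\|x\|^2$ with $m>0$ and $\|\mathcal G\|\le L$, then $(m/L^2)\mathcal G\in\mathcal C_N(\sqrt{1-m^2/L^2})$.

### NAGD with Learning Rates

For $D=\operatorname{diag}(d_1,\dots,d_N)\succ0$, we study

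$$\ddot x(t)+\frac3t\dot x(t)+D\mathcal Gx(t)=0.\tag{1}$$

With $M=D\mathcal G$, the solution starting from rest at $t=0$ is $x(t)=\Phi_M(t)x(0)$, where

$$\Phi_M(t)\triangleq\sum_{k\ge0}\frac{(-t^2M/4)^k}{k!\,(k+1)!}.$$

On an eigenvector with eigenvalue $\lambda$, this matrix acts as $\psi(t\sqrt\lambda)$, where $\psi(u)=2J_1(u)/u$. The spread and the overshoot are

$$W(D)\triangleq\log\frac{\max_id_i}{\min_id_i},\qquad \Gamma(M)\triangleq\sup_{t\ge0}\|\Phi_M(t)\|\in[1,\infty].$$

Neither changes when $D$ is multiplied by a positive number.

### An Illustrative Game

The game $\mathcal G=\begin{bmatrix}6&1.5\\-1.5&6\end{bmatrix}$ of [2, Figure 5] has eigenvalues $6\pm1.5i$, so NAGD with equal rates is unstable. For $D=\operatorname{diag}(2,1)$, the eigenvalues become $9\pm3/\sqrt2$, and every trajectory converges.

### Scope of This Paper

We first relate the overshoot to the spectrum, then construct stabilizing rates, and finally prove the lower bound. In both bounds, the rates may be chosen with full knowledge of the game.

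## Overshoot and the Spectrum

This section shows that a bounded overshoot keeps the spectrum nearly real when the rates are rounded. The argument is an analogue of the easy direction of the Kreiss matrix theorem.

**Proposition 1** (Rounding the rates)**.** *Let $M$ be invertible with $\Gamma=\Gamma(M)<\infty$. Then all eigenvalues of $M$ are positive. If $0<\eta\le1$ and $\|E-I\|\le\eta^3/(40\Gamma)$, then all eigenvalues of $EM$ lie in $\Sigma_\eta$.*

*Proof.* The modified Bessel function $K_1(w)=\int_0^\infty e^{-w\cosh u}\cosh u\,du$ satisfies $|K_1(w)|\le K_1(\Re w)$. Its moments are $\int_0^\infty t^{2k+2}K_1(t)\,dt=2^{2k+1}k!\,(k+1)!$ [7]. For real $\omega>\|M\|^{1/2}$, termwise integration gives

$$(\omega^2I+M)\,\frac\omega2\int_0^\infty t^2K_1(\omega t)\Phi_M(t)\,dt=I.$$

Since $\Phi_M$ is bounded, this identity extends analytically to $\Re\omega>0$. Hence $\omega^2I+M$ is invertible there, and its inverse has norm at most $\Gamma|\omega|/(\Re\omega)^3$. This proves the first claim.

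Putting $z=-\omega^2$, we obtain, for $z\neq0$ with $|\arg z|\ge\eta$,

$$\|M(zI-M)^{-1}\|\le1+\frac{\Gamma}{\sin^3(\eta/2)}\le\frac{33\,\Gamma}{\eta^3}.$$

The second claim follows from the invertibility of $EM$ and the identity

$$zI-EM=\big[I-(E-I)M(zI-M)^{-1}\big](zI-M).\tag{2}$$

$\square$

## Construction of Stabilizing Learning Rates

Fix $\varepsilon_0<1$, and let $\mathcal G\in\mathcal C_N(\varepsilon)$ with $\varepsilon\le\varepsilon_0$. In this section, $C$ denotes constants depending only on $\varepsilon_0$. Put

$$\mu\triangleq1-\varepsilon_0,\qquad h\triangleq\frac{1+\varepsilon\sqrt N\log N}{N}\in\Big[\frac1N,1\Big].$$

We order the players at random, so that neighbors typically interact weakly. We then separate their logarithmic rates by about $h$, adding space wherever the interaction is strong.

### Separating fast and slow players

For $0\le k\le N$, let $F=\{1,\dots,k\}$ and $R=\{k+1,\dots,N\}$. The principal pivot transform $B^k$ (see [8]) is defined by

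$$y=\mathcal Gx\iff(x_F,y_R)=B^k(y_F,x_R).$$

If $v=(y_F,x_R)$, then $\|x-v\|\le\|y-x\|\le\varepsilon\|x\|$ and $\|B^kv-v\|=\|y-x\|$. Thus $x=X_kv$ for an invertible matrix $X_k$, and

$$\|X_k\|\le1/\mu,\qquad\|B^k-I\|\le\varepsilon/\mu.\tag{3}$$

The pivots $p_k\triangleq B^{k-1}_{kk}$ lie in $[\mu,1/\mu]$. The upper bound follows from (3). For the lower bound, take $x=X_{k-1}e_k$, so that $x_k=1$ and $p_k=x^\top\mathcal Gx$.

Exchanging $x_k$ and $y_k$ gives, for $i,j\ne k$,

$$B^k_{kk}=\frac1{p_k},\quad B^k_{ik}=\frac{B^{k-1}_{ik}}{p_k},\quad B^k_{kj}=-\frac{B^{k-1}_{kj}}{p_k},\quad B^k_{ij}=B^{k-1}_{ij}-\frac{B^{k-1}_{ik}B^{k-1}_{kj}}{p_k}.\tag{4}$$

Define

$$A^k\triangleq B^k-\operatorname{diag}(p_1^{-1},\dots,p_k^{-1},p_{k+1},\dots,p_N),\qquad a_{ij}\triangleq\max_{0\le k\le N}e^{-h|k-i|/16}|A^k_{ij}|.$$

The extra space given to player $i$ will be proportional to

$$q_i\triangleq a_{ii}+\log N\sum_{j\ne i}\frac{a_{ij}^2+a_{ji}^2}{h|i-j|}.$$

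**Lemma 1** (A good ordering)**.** *The players can be ordered so that $\sum_iq_i\le CNh$.*

*Proof.* Order the players uniformly at random. The law of $B^k$ is invariant under relabelings within $F$ and within $R$. By (3), the off-diagonal entries of each row or column have squared sum at most $C\varepsilon^2$.

**Step 1 (Pivot rows and columns).** Put $u_{ik}=B^{k-1}_{ik}$ and $v_{kj}=B^{k-1}_{kj}$ for $i,j\ne k$. Exchanging $k$ with the positions in $\{k,\dots,N\}\setminus\{j\}$ and averaging gives $\mathbb Ev_{kj}^2\le C\varepsilon^2/(N-k+1)$. Since $v_{kj}=-p_kB^k_{kj}$, averaging over $\{1,\dots,k\}\setminus\{j\}$ in $B^k$ also gives $\mathbb Ev_{kj}^2\le C\varepsilon^2/k$. The same argument applies to $u_{ik}$. Therefore

$$\mathbb Eu_{ik}^2\le C\varepsilon^2/N,\qquad\mathbb Ev_{kj}^2\le C\varepsilon^2/N.$$

Now let $i,j,k$ be distinct, and put $n_i=\min(i,N+1-i)$. Whichever of $\{1,\dots,k-1\}$ and $\{k,\dots,N\}$ contains $i$ has at least $n_i/3$ elements other than $j$ and $k$. Exchanging $i$ with one of them leaves $v_{kj}$ unchanged. Hence

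$$\mathbb E\,u_{ik}^2v_{kj}^2\le\frac{C\varepsilon^2}{n_i}\,\mathbb Ev_{kj}^2\le\frac{C\varepsilon^4}{Nn_i}.$$

**Step 2 (All entries).** Follow (4) from $B^{i-1}$ to $B^k$, forwards or backwards. Each step $l$ on the way satisfies $|l-i|\le|k-i|$. If $l\notin\{i,j\}$, it changes entry $(i,j)$ by $\pm u_{il}v_{lj}/p_l$. For $i\ne j$, the other two steps multiply that entry by bounded factors. For $i=j$, we use $A^{i-1}_{ii}=A^i_{ii}=0$. Thus

$$a_{ij}\le C|A^{i-1}_{ij}|+C\sum_{l\notin\{i,j\}}e^{-h|l-i|/16}|u_{il}v_{lj}|,$$

where $A^{i-1}_{ij}=v_{ij}$ for $i\ne j$. The exponential weights sum to at most $C/h$. The Cauchy–Schwarz and Minkowski inequalities give

$$\mathbb Ea_{ii}\le\frac{C\varepsilon^2}{Nh},\qquad\mathbb Ea_{ij}^2\le\frac{C\varepsilon^2}N\Big(1+\frac{\varepsilon^2}{h^2n_i}\Big)\quad(i\ne j).$$

Summing and using $Nh^2\ge\varepsilon^2\log^2N$, we conclude that

$$\mathbb E\sum_iq_i\le\frac{C\varepsilon^2\log^2N}h\Big(1+\frac{\varepsilon^2\log N}{Nh^2}\Big)\le CNh.\qquad\square$$

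### One eigenvalue in each annulus

A real matrix with exactly one eigenvalue in an annulus centered at $0$ has that eigenvalue on the real axis. This leads to the following theorem.

**Theorem 1** (Stabilization with bounded overshoot)**.** *Let $\varepsilon\le\varepsilon_0<1$ and $\mathcal G\in\mathcal C_N(\varepsilon)$. There is a diagonal $D\succ0$ with the following properties, where $C$ depends only on $\varepsilon_0$.*

1. *$W(D)\le C(1+\varepsilon\sqrt N\log N)$.*
2. *$D\mathcal G$ has distinct positive eigenvalues, and every solution of* (1) *on $[t_0,\infty)$, $t_0>0$, is $\mathcal O(t^{-3/2})$.*
3. *$\Gamma(D\mathcal G)\le C$.*
4. *Property 2 persists if each $d_i$ is changed by a relative error of at most $1/(CN)$.*

*Proof.* **Step 1 (The rates).** Use the ordering of Lemma 1, and put $\beta=100/\mu^2$. Starting at $b_0=0$, lay out consecutive intervals $[b_{i-1},b_i]$ of lengths $L_i=h+\beta q_i$. Let $c_i$ be their midpoints, and set

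$$d_i\triangleq e^{-c_i}/p_i.$$

Then $W(D)\le b_N+2\log(1/\mu)\le CNh$, which is property 1.

**Step 2 (A weighted estimate).** Fix $k\in\{0,\dots,N\}$, and write $A=A^k$ and $\delta_i=|c_i-b_k|$. By construction,

$$\delta_i\ge L_i/2,\qquad\delta_i\ge h|i-k|/2,\qquad\delta_i+\delta_j\ge h|i-j|.$$

In particular, $|A_{ij}|\le a_{ij}e^{\delta_i/8}$. Put $w_i=(e^{\delta_i}-1)^{-1}\le e^{-\delta_i/2}/\delta_i$ and $\Theta=\operatorname{diag}(\sqrt{w_i})$. The diagonal entries of $\Theta A\Theta$ have modulus at most $2a_{ii}/L_i\le2/\beta$.

For the other entries, let $f(u)=e^{-u/4}/u$. Since $\frac1{\delta_i\delta_j}=\frac1{\delta_i+\delta_j}\big(\frac1{\delta_i}+\frac1{\delta_j}\big)$,

$$\sum_{i\ne j}w_iw_jA_{ij}^2\le\sum_{i\ne j}\frac{a_{ij}^2}{h|i-j|}\big(f(\delta_i)+f(\delta_j)\big)\le\frac1{\beta\log N}\sum_iL_if(\delta_i).$$

An interval with endpoint $b_k$ contributes at most $2$ to the last sum. For any other interval, convexity bounds $L_if(\delta_i)$ by the integral of $f(|u-b_k|)$ over that interval. The sum is therefore at most

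$$4+2\int_h^\infty f(u)\,du\le12+2\log N\le20\log N.$$

Consequently,

$$\|\Theta A\Theta\|\le2/\beta+\sqrt{20/\beta}\le\mu/2.\tag{5}$$

**Step 3 (Counting eigenvalues).** Let $|z|=e^{-b_k}$ and $T=zD^{-1}$. The definition of $B^k$ gives

$$(\mathcal G-T)X_k=\operatorname{diag}(-T_F,I)\,(\Lambda+A),\qquad\Lambda+A=B^k-\operatorname{diag}(T_F^{-1},T_R).\tag{6}$$

Here $\Lambda=\Lambda(z)$ is diagonal, with entries

$$\Lambda_i=p_i^{-1}\big(1-(ze^{c_i})^{-1}\big)\quad(i\le k),\qquad\Lambda_i=p_i\big(1-ze^{c_i}\big)\quad(i>k).$$

Each entry has the form $p_i^{\pm1}(1-\zeta_i)$ with $|\zeta_i|=e^{\delta_i}$, so $w_i|\Lambda_i|\ge\mu$. By (5), $\Lambda+\theta A$ is invertible on the circle for all $\theta\in[0,1]$.

It follows that $\det(\mathcal G-zD^{-1})$ has the same winding number as $\prod_i(1-ze^{c_i})$, namely $N-k$. Each annulus $e^{-b_k}<|z|<e^{-b_{k-1}}$ therefore contains exactly one eigenvalue $\lambda_k$ of $M=D\mathcal G$, and $\lambda_k$ is real. It is positive because $\mathcal G-zD^{-1}$ has positive definite symmetric part for $z\le0$.

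In an eigenbasis, each coordinate of a solution of (1) is a combination of $t^{-1}J_1(t\sqrt{\lambda_k})$ and $t^{-1}Y_1(t\sqrt{\lambda_k})$, as in [2, Lemma 2]. This proves property 2.

**Step 4 (Spectral projections).** Let $P_F$ and $P_R$ be the coordinate projections. We have

$$\operatorname{diag}(-T_F^{-1},I)=(\Lambda+A)P_F+P_R-B^kP_F.$$

Together with (6), this yields

$$z(zI-M)^{-1}=I-(\mathcal G-T)^{-1}\mathcal G=I-X_k\big[P_F+(\Lambda+A)^{-1}(P_R-B^kP_F)\big]\mathcal G.\tag{7}$$

The average of (7) over the circle is the spectral projection $\Pi_k$ associated with $\lambda_{k+1},\dots,\lambda_N$. On the right-hand side, only $(\Lambda+A)^{-1}$ depends on $z$.

Put $H=\Theta^{-1}\Lambda^{-1}$. Then

$$(\Lambda+A)^{-1}=\Lambda^{-1}-HSH,\qquad S=\Theta A\Theta\,\big[I+(\Theta^2\Lambda)^{-1}\Theta A\Theta\big]^{-1},$$

and $\|S\|\le\mu$ by (5). The average of $\Lambda^{-1}$ is zero, because $|\zeta_i|>1$. The matrix $H$ is diagonal, and the average of $|H_{ii}|^2$ is at most

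$$\mu^{-2}\,\frac{e^{\delta_i}-1}{e^{2\delta_i}-1}\le\mu^{-2}.$$

For unit vectors $u,v$, the Cauchy–Schwarz inequality now bounds the average of $|u^*HSHv|$ by $1/\mu$. Hence $\|\Pi_k\|\le C$ for every $k$.

**Step 5 (Overshoot and rounding).** Summation by parts gives

$$\Phi_M(t)=\psi(t\sqrt{\lambda_1})\,I+\sum_{k=1}^{N-1}\big[\psi(t\sqrt{\lambda_{k+1}})-\psi(t\sqrt{\lambda_k})\big]\Pi_k.$$

Since $\psi'(u)=-2J_2(u)/u$ is integrable on $(0,\infty)$, property 3 follows.

Finally, $\|(\Lambda+A)^{-1}\|\le2\max_iw_i/\mu\le4N/\mu$. By (7), $\|M(zI-M)^{-1}\|\le CN$ on every circle. By (2), no eigenvalue crosses a circle under relative changes of the rates smaller than $1/(CN)$. This proves property 4. $\square$

## A Lower Bound for All Learning Rates

We construct a random game for which a fixed $D$ makes the spectrum nearly real with very small probability. Proposition 1 then lets us treat all $D$ at once.

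The closest earlier calculations concern Gaussian matrices without a factor $D$. Edelman [9] used the real Schur decomposition to show that a real Ginibre matrix has real spectrum with probability $2^{-N(N-1)/4}$. Forrester and Nagao [10] treated partly symmetric matrices. We use the same decomposition. The factor $D$ introduces an integral over the orthogonal group, which we bound by comparing two random games.

Assume for now that $N^{-1/2}\le\varepsilon\le1/2$. Put

$$s\triangleq\frac{10^{-5}\varepsilon^2}N,\qquad\delta\triangleq\frac sN,\qquad\eta\triangleq\frac\delta{60},\qquad\rho_i\triangleq\frac{N+1}2-i.$$

Let $\varphi_\sigma$ be the centered Gaussian density on $\mathbb R^N$ with covariance $\sigma I$. Let $\mathcal U$ be the set of upper triangular matrices with positive diagonal. For $U\in\mathcal U$, write $u_i=U_{ii}$ and $x_i=\log u_i$.

Give $O(N)$ the bi-invariant metric in which the matrices $e_ie_j^\top-e_je_i^\top$, $i>j$, are orthonormal, and the corresponding volume. In the QR coordinates $M=QU$, Lebesgue measure is $\prod_iu_i^{N-i}\,dQ\,dU$. Let $k_\tau$ be the density at time $\tau$ of Brownian motion on $SO(N)$, started at $I$ and with generator $\frac12\Delta$.

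### A random game

Let $Z(t)$ be a matrix Brownian motion with covariations

$$dZ_{ij}\,dZ_{kl}=\big[(a+b)\mathbf 1_{\{i=k,\,j=l\}}+(a-b)\mathbf 1_{\{i=l,\,j=k\}}\big]dt.$$

The parameters $a,b\ge0$ are the strengths of its symmetric and skew-symmetric parts. Its law is invariant under orthogonal conjugation. Let $Y_{a,b}$ be the value at time $1$ of the solution of the Stratonovich equation $dY=(\circ\,dZ)Y$, $Y(0)=I$. In particular, $Y_{0,b}\in SO(N)$ has density $k_b$.

Using independent factors, define the game and a comparison matrix by

$$\mathcal G\triangleq Y_{0,s}\,Y_{s/2,\,3s/2},\qquad\mathcal G'\triangleq Y_{0,\,s+3s/N}\,Y_{s,s}.$$

We attach the parameters $(\sigma,\tau)=(s,3s)$ to $\mathcal G$, and $(\sigma,\tau)=(2s,\,3s+3s/N)$ to $\mathcal G'$. The QR calculation below is classical for invariant diffusions of this kind; compare [11].

**Lemma 2** (Law of the random game)**.**

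1. *$\mathbb P(\mathcal G\in\mathcal C_N(\varepsilon))\ge1-2e^{-N}$.*
2. *Fix a diagonal $D\succ0$. For $O\in O(N)$, let $O^\top DO=Q_OU_O$ be the QR decomposition, and let $\ell_O=(\log(U_O)_{ii})_i$. Then $\mathcal GD$ has a Lebesgue density $p$ such that, for every $O$, every $Q\in SO(N)$ and every Borel $f\ge0$,*

$$\int_{\mathcal U}p(OQUO^\top)f(x)\prod_iu_i^{N-i}\,dU=k_\tau(Q_O^{-1}Q)\int_{\mathbb R^N}f(x)\,\varphi_\sigma(x-\ell_O-\sigma\rho)\,dx.\tag{8}$$

*Statement 2 also holds for $\mathcal G'D$, with its own parameters.*

*Proof.* **Step 1 (Norm bound).** The Itô equation is $dY=dZ\,Y+\frac\kappa2Y\,dt$, with $\kappa=(N+1)a-(N-1)b$. Put $\nu=a+b$, which is at most $2s$ for both factors of $\mathcal G$.

Fix a unit vector $v$, and stop the process $\|Yv-v\|^2$ when it reaches $r^2$, where $r=\varepsilon/4$. Until then, its drift is at most $12N\nu\le r^2/2$, and its quadratic variation grows at rate at most $32\nu r^2$. By the exponential martingale inequality, it reaches $r^2$ by time $1$ with probability at most $e^{-r^2/(256\nu)}\le e^{-3N}$.

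The unit sphere has a $1/2$-net of size at most $5^N$. Hence each factor is within $\varepsilon/2$ of $I$, except with probability $e^{-N}$. The first factor is orthogonal, so statement 1 follows.

**Step 2 (QR decomposition).** Write $Y=QU$, $d\Omega=Q^\top\circ dQ$, and $d\widetilde Z=Q^\top dZ\,Q$ in the Itô sense. By Lévy's characterization, $\widetilde Z$ has the law of $Z$. Moreover,

$$d\Omega+(\circ\,dU)U^{-1}=d\widetilde Z+\tfrac12\big(d\widetilde Z\,d\Omega-d\Omega\,d\widetilde Z\big).$$

Thus the martingale part of the skew-symmetric matrix $\Omega$ agrees with $\widetilde Z$ below the diagonal. The covariations then show that the last term is diagonal, with entries $a[(N-i)-(i-1)]\,dt=2a\rho_i\,dt$. Therefore

$$d\Omega_{ij}=d\widetilde Z_{ij}\quad(i>j),\qquad dx_i=d\widetilde Z_{ii}+2a\rho_i\,dt.$$

At time $1$, $Q$ has density $k_{a+b}$, the vector $x$ is Gaussian with mean $2a\rho$ and covariance $2aI$, and the two are independent.

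**Step 3 (Densities).** For $a,b>0$, the diffusion is elliptic, so $Y_{a,b}$ has a density $g_0$. By averaging, choose $g_0$ invariant under orthogonal conjugation. The product $Y_{0,b'}Y_{a,b}$ then has the invariant density $g(M)=\int k_{b'}(V)g_0(V^{-1}M)\,dV$. Tonelli's theorem, Step 2 and the semigroup property give, for every $Q$,

$$\int_{\mathcal U}g(QU)f(x)\prod_iu_i^{N-i}\,dU=k_{b'+a+b}(Q)\int f(x)\,\varphi_{2a}(x-2a\rho)\,dx.$$

Set $p(M)=g(MD^{-1})(\det D)^{-N}$. By invariance,

$$p(OQUO^\top)=g(Q_O^{-1}Q\,UU_O^{-1})(\det D)^{-N}.$$

The substitution $U=U'U_O$ shifts $x$ by $\ell_O$ and multiplies the measure $\prod_iu_i^{N-i}dU$ by $(\det D)^N$. This proves (8). $\square$

The diagonal entries of $U_O$ lie between its extreme singular values. Hence the coordinates of $\ell_O$ lie in an interval of length $W(D)$.

### The effect of eigenvalue repulsion

For $\theta\ge0$, and with $u_i=e^{x_i}$, define

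$$\mathcal H_\theta(\ell,\sigma)\triangleq\int_{\mathbb R^N}\varphi_\sigma(x-\ell-\sigma\rho)\prod_{i<j}\frac{|u_i-u_j|+\theta\max(u_i,u_j)}{u_i}\,dx.$$

When the coordinates of $\ell$ are crowded, doubling $\sigma$ increases this integral greatly.

**Lemma 3** (Doubling the variance)**.** *If the coordinates of $\ell$ lie in an interval of length $W$, then*

$$\mathcal H_\delta(\ell,s)\le\exp\Big(2N-\frac{sN^3}{300(W+4)^2}\Big)\mathcal H_0(\ell,2s).$$

*Proof.* For each permutation $\xi$ of the vector $\rho$, let $\mathcal R_\xi$ be the set of $x$ whose coordinates are ordered as those of $\xi$. On this set, $\prod_{i<j}\max(u_i,u_j)/u_i=e^{(\xi-\rho)^\top x}$. Since $\|\xi\|=\|\rho\|$, completing the square gives

$$\mathcal H_\theta(\ell,\sigma)=\sum_\xi e^{(\xi-\rho)^\top\ell}\int_{\mathcal R_\xi}\varphi_\sigma(x-\ell-\sigma\xi)\prod_{i<j}\big(1-e^{-|x_i-x_j|}+\theta\big)\,dx.$$

The translation $x\mapsto x+s\xi$ maps $\mathcal R_\xi$ into itself. It therefore suffices to bound the integrand for $(\delta,s)$ at $x$, divided by the integrand for $(0,2s)$ at $x+s\xi$.

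A pair with gap $g=|x_i-x_j|$ and rank difference $m=|\xi_i-\xi_j|$ has gap $g+sm$ after the translation. Since $sm\le1$ and $s/2\le1-e^{-g-sm}\le1$,

$$\frac{1-e^{-g}+\delta}{1-e^{-g-sm}}\le1-\frac{sm}2e^{-g}+\frac{2\delta}s.$$

With $y=x-\ell-s\xi$, the ratio of the integrands is thus at most

$$2^{N/2}\exp\Big(N-\frac{\|y\|^2}{4s}-\frac s2\sum_{i<j}|\xi_i-\xi_j|\,e^{-|x_i-x_j|}\Big).\tag{9}$$

If $\|y\|^2\ge N/2$, then $\|y\|^2/(4s)\ge sN^3/8$ because $sN\le1$, and the required bound follows.

Otherwise, at least $N/2$ indices satisfy $|y_i|\le1$. Since $|s\xi_i|\le1/2$, the corresponding $x_i$ lie in an interval of length $W+3$. Divide it into at most $W+4$ cells of length at most $1$. In a cell containing $n$ points, the rank differences sum to at least $(n^3-n)/6$. By convexity, the sum in (9) is at least

$$\frac1{6e}\Big(\frac{N^3}{8(W+4)^2}-N\Big),$$

which again gives the required bound. $\square$

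### Nearly real spectra are rare

**Lemma 4** (Probability for fixed rates)**.** *There are absolute constants $c_1,C_1>0$ such that, for every diagonal $D\succ0$,*

$$\mathbb P\big(\mathcal G\in\mathcal C_N(\varepsilon),\ \operatorname{spec}(D\mathcal G)\subset\Sigma_\eta\big)\le\exp\Big(C_1N\log N-\frac{c_1\varepsilon^2N^2}{(1+W(D))^2}\Big).$$

*Proof.* We work with $M=\mathcal GD$, which is similar to $D\mathcal G$.

**Step 1 (Schur coordinates).** A *pattern* is a partition of $\{1,\dots,N\}$ into consecutive blocks of size $1$ or $2$. There are at most $2^N$ patterns. For a given pattern, let $\mathcal B$ be the space of block upper triangular matrices, and let $\mathcal K$ be the group of block diagonal orthogonal matrices. Use counting measure on each factor $O(1)$ of $\mathcal K$, and arc length on each factor $O(2)$.

For a Borel function $\chi\ge0$ on $\mathcal B$, put

$$n_\chi(M)\triangleq\sum_{O\mathcal K:\ O^\top MO\in\mathcal B}\ \int_{\mathcal K}\chi(V^\top O^\top MOV)\,dV.$$

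The sum has at most $N!$ terms when $M$ has simple spectrum, which holds almost everywhere. The area formula gives

$$\int p(M)\,n_\chi(M)\,dM=\int_{O(N)}\int_{\mathcal B}p(OBO^\top)\,\chi(B)\,\mathcal J(B)\,dB\,dO.\tag{10}$$

Here $\mathcal J(B)$ is the product of $|\lambda_i-\lambda_j|$ over pairs of eigenvalues from different diagonal blocks, as in [9]. Indeed, the Jacobian is that of $X\mapsto XB-BX$ modulo $\mathcal B$, acting on strictly block lower triangular $X$. This map is block triangular, with diagonal parts $X_{ab}\mapsto X_{ab}B_{bb}-B_{aa}X_{ab}$.

Apply (10) to the density of $\mathcal G'D$, with all blocks of size $1$ and $\chi=\mathbf 1_{\mathcal U}$. Then $n_\chi\le2^NN!$ almost everywhere, so (8) yields

$$\int_{O(N)}k_{3s+3s/N}(Q_O^{-1})\,\mathcal H_0(\ell_O,2s)\,dO\le2^NN!.\tag{11}$$

**Step 2 (Blocks of size two).** On the event in the lemma, $M$ has a real Schur form whose blocks of size $1$ are positive. Each block of size $2$ has the form $rS$, where $r>0$ and $S$ has eigenvalues $e^{\pm i\phi}$ with $0<\phi\le\eta$. Since $\varepsilon\le1/2$,

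$$\|r(rI+M)^{-1}\|=\|I-\mathcal G(rD^{-1}+\mathcal G)^{-1}\|\le4.$$

Passing to the diagonal block gives $\|(I+S)^{-1}\|\le4$. In dimension two, $\|I+S\|=|\det(I+S)|\,\|(I+S)^{-1}\|\le16$. Hence $\|S\|\le17$.

Rotate the basis of this block so that both diagonal entries of $S$ equal $\cos\phi$. Then $|S_{12}S_{21}|=\sin^2\phi$. After a further quarter turn if necessary, $|S_{21}|\le\eta$.

Any additional rotation of the basis by an angle in $[-\eta/2,\eta/2]$ changes $S$ by at most $17\eta$. The first column then stays within $19\eta$ of $(1,0)^\top$. Since $\det S=1$, its QR decomposition consists of a rotation through at most $30\eta=\delta/2$ and a triangular factor with diagonal $(v,1/v)$, where $|v-1|\le19\eta$.

**Step 3 (Integration).** Fix a pattern with $m$ blocks of size $2$, beginning at indices $i_1,\dots,i_m$. Let $\mathcal E$ be the part of the event on which a Schur form as in Step 2 has this pattern. Let $R_\theta$ be the block diagonal rotation with angles $\theta_1,\dots,\theta_m$. Take $\chi$ to be the indicator of the matrices $B=R_\theta U$, $U\in\mathcal U$, such that

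$$|\theta_a|\le\delta/2\ \text{ for all }a,\qquad|\lambda_i-u_i|\le\delta u_i/2\ \text{ for all }i,$$

for some labeling of the eigenvalues within each block. By Step 2, $n_\chi(M)\ge\eta^m$ on $\mathcal E$.

In these coordinates, $dB=\prod_au_{i_a}\,d\theta\,dU$. Where $\chi=1$,

$$\mathcal J(B)\prod_au_{i_a}\le\delta^{-m}\prod_{i<j}\big(|u_i-u_j|+\delta\max(u_i,u_j)\big).$$

The angles range over a cube of volume $\delta^m$. Thus (10) and (8) give

$$\eta^m\,\mathbb P(\mathcal E)\le\int_{O(N)}\ \max_{|\theta_a|\le\delta/2}k_{3s}(Q_O^{-1}R_\theta)\ \mathcal H_\delta(\ell_O,s)\,dO.\tag{12}$$

**Step 4 (Comparison).** We use the Li–Yau inequality [12]. On a closed connected $n$-dimensional manifold with nonnegative Ricci curvature, every positive solution of $\partial_\tau k=\frac12\Delta k$ satisfies

$$k_\tau(P)\le k_{\tau'}(P')\Big(\frac{\tau'}\tau\Big)^{n/2}\exp\frac{\operatorname{dist}(P,P')^2}{2(\tau'-\tau)},\qquad0<\tau<\tau'.$$

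This applies to $SO(N)$, with $n=N(N-1)/2$. Since $\operatorname{dist}(R_\theta,I)^2\le N\delta^2$, it gives

$$k_{3s}(Q_O^{-1}R_\theta)\le e^N\,k_{3s+3s/N}(Q_O^{-1}).$$

Insert this and Lemma 3 into (12), apply (11), and sum over the patterns. The probability in the lemma is at most

$$4^NN!\,\eta^{-N}\exp\Big(3N-\frac{sN^3}{300(W(D)+4)^2}\Big).$$

Since $\eta\ge10^{-7}N^{-3}$ and $sN^3=10^{-5}\varepsilon^2N^2$, the lemma follows. $\square$

### One game for all rates

The probability in Lemma 4 is small enough for a union bound over a fine grid of learning rates. We obtain the following theorem.

**Theorem 2** (Spread, overshoot and precision)**.** *There is an absolute constant $c>0$ such that, for all $N\ge2$ and $0<\varepsilon\le1/2$, some $\mathcal G\in\mathcal C_N(\varepsilon)$ has both of the following properties.*

1. ***Arbitrary real rates.*** *Every diagonal $D\succ0$ satisfies*

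$$\Gamma(D\mathcal G)\ge\frac1N\exp\frac{c\,\varepsilon^2N}{(1+W(D))^2}.$$

2. ***Finite precision, with no overshoot restriction.*** *Let $p\ge1$, and suppose $d_i=m_i2^{e_i}$ with integers $1\le m_i\le2^p$ and $e_i\in\mathbb Z$. If all solutions of* (1) *on $[t_0,\infty)$, $t_0>0$, are bounded, then*

$$(1+W(D))^2\,(p+\log N)\ge c\,\varepsilon^2N.$$

*Proof.* Take $c\le\log2$. Both claims are trivial if $\varepsilon<N^{-1/2}$, so assume otherwise and use the random game above.

For integers $w\ge1$, put $L_w=4c\varepsilon^2N/w^2$. Call $w$ *relevant* if $L_w\ge\log N$. A relevant $w$ is at most $\sqrt N$. For each relevant $w$, let $\mathcal D_w$ be the union of two finite families of diagonal matrices:

- those for which every $\log d_i$ lies in $[0,w-1]$ and is a multiple of $\gamma_w\triangleq\eta^3e^{-L_w}/40$;
- those of the form in statement 2 with $p\le L_w$, $W(D)\le w-1$ and $\min_id_i\in[1,2)$.

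Then $|\mathcal D_w|\le e^{C_2NL_w}$, where $C_2$ is absolute and independent of $c$. By Lemma 4, the probability that $\mathcal G\in\mathcal C_N(\varepsilon)$ and $\operatorname{spec}(D\mathcal G)\subset\Sigma_\eta$ for some $D\in\mathcal D_w$ is at most

$$\exp\Big[\Big(C_1+C_2-\frac{c_1}{4c}\Big)NL_w\Big]\le N^{-3N},$$

once $c$ is small enough. Sum over the relevant $w$ and use Lemma 2. With probability at least $1-3e^{-N}>0$, we have $\mathcal G\in\mathcal C_N(\varepsilon)$ and

$$\operatorname{spec}(D\mathcal G)\not\subset\Sigma_\eta\quad\text{for every relevant }w\text{ and every }D\in\mathcal D_w.\tag{13}$$

Fix such a game.

Suppose that $D$ violates statement 1. Normalize $\min_id_i=1$, and put $w=\lceil1+W(D)\rceil\le2(1+W(D))$. Then $\log(N\Gamma(D\mathcal G))<L_w$, so $w$ is relevant and $\Gamma(D\mathcal G)\le e^{L_w}$. Round every $\log d_i$ down to a multiple of $\gamma_w$. This produces $ED\in\mathcal D_w$ with $\|E-I\|\le\gamma_w$. Proposition 1 gives $\operatorname{spec}(ED\mathcal G)\subset\Sigma_\eta$, contradicting (13).

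Suppose that $D$ violates statement 2. With the same definition of $w$, we have $p+\log N<L_w$. Hence $w$ is relevant, and $D\in\mathcal D_w$ after multiplication by a power of two. Boundedness of the solutions implies $\Gamma(D\mathcal G)<\infty$. By Proposition 1, the spectrum is positive, again contradicting (13). $\square$

### Consequences and remarks

**Corollary 1** (The exponent is $1/2$)**.** *Fix $0<\varepsilon\le1/2$ and $\alpha>0$, and define*

$$W_N^\star\triangleq\sup_{\mathcal G\in\mathcal C_N(\varepsilon)}\inf\{W(D):D\succ0\text{ diagonal},\ \Gamma(D\mathcal G)\le N^\alpha\}.$$

*There are constants $c',C'>0$, depending only on $\varepsilon$ and $\alpha$, such that for all large $N$,*

$$c'\sqrt{N/\log N}\le W_N^\star\le C'\sqrt N\log N.$$

*The same bounds hold if convergence is also required. Moreover, for large $N$, every $D$ in the game of Theorem 2 satisfies*

$$\max\{d_{\max}/d_{\min},\ \Gamma(D\mathcal G)\}\ge\exp(c'N^{1/3}).$$

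*Proof.* The bounds on $W_N^\star$ follow from Theorem 1 and statement 1 of Theorem 2. For the last claim, let $m=\max\{W(D),\log\Gamma(D\mathcal G)\}$. Theorem 2 gives $(1+m)^2(m+\log N)\ge c\varepsilon^2N$. $\square$

**Remark 1** (A large spread means slow convergence)**.** Let $\varepsilon\le1/2$ and $\max_id_i=1$, and suppose $D\mathcal G$ has positive spectrum. The diagonal entries of $\mathcal G^{-1}$ are at least $2/9$, so the trace of $(D\mathcal G)^{-1}$ gives $\lambda_{\min}\le5Ne^{-W}$. Since $\psi(u)\ge1-u^2/8$, some trajectory from rest keeps at least half of its initial error until time $2e^{W/2}/\sqrt{5N}$. For fixed $\varepsilon$ and polynomial overshoot, this time is $\exp(\Omega(\sqrt{N/\log N}))$ in the game of Theorem 2. Gradient play halves every error in that game by time $2\log2$.

**Remark 2** (What remains open)**.** The bounds in Corollary 1 differ by a factor of order $(\log N)^{3/2}$, and the hard game is obtained by a random construction. Theorem 2 also leaves open whether a bounded spread can always give convergence. For fixed $\varepsilon$, it shows that in the hard game such rates would need $\Omega(N)$ bits of precision and would produce an overshoot of $e^{\Omega(N)}$.

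## References

[1] W. Su, S. Boyd, and E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. *J. Mach. Learn. Res.*, 17(153):1–43, 2016.

[2] J. Paek. *Nesterov's Accelerated Gradient Descent as a Nash-Equilibrium Seeking Algorithm for Quadratic Games.* Manuscript, December 2025.

[3] J. Paek. *Bessel Function Analysis of Nesterov's ODE in N-Player Quadratic Games.* arXiv:2602.16982, 2026.

[4] D. E. Ochoa, M. Abdelgalil, and J. I. Poveda. On the instability of Nesterov's ODE under non-conservative vector fields. *IEEE Control Syst. Lett.*, 9:2639–2644, 2025.

[5] M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 54:417–425, 1958.

[6] C. S. Ballantine. Stabilization by a diagonal matrix. *Proc. Amer. Math. Soc.*, 25:728–734, 1970.

[7] M. Abramowitz and I. A. Stegun. *Handbook of Mathematical Functions.* Dover, New York, 1964.

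[8] M. J. Tsatsomeros. Principal pivot transforms: properties and applications. *Linear Algebra Appl.*, 307:151–165, 2000.

[9] A. Edelman. The probability that a random real Gaussian matrix has k real eigenvalues, related distributions, and the circular law. *J. Multivariate Anal.*, 60:203–232, 1997.

[10] P. J. Forrester and T. Nagao. Skew orthogonal polynomials and the partly symmetric real Ginibre ensemble. *J. Phys. A*, 41:375003, 2008.

[11] J. R. Norris, L. C. G. Rogers, and D. Williams. Brownian motions of ellipsoids. *Trans. Amer. Math. Soc.*, 294:757–765, 1986.

[12] P. Li and S.-T. Yau. On the parabolic kernel of the Schrödinger operator. *Acta Math.*, 156:153–201, 1986.
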